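# Horizon–Sample Trade-offs for Data-driven Abstractions of Contracting Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven $\ell$-complete abstraction is built from finite trajectories, yet it is meant to hold for all time. For stable affine systems, Coppola, Peruffo and Mazo bridge this gap using a bound on the determinant, at a cost exponential in the unobserved part of the transient. We determine how far this cost can be lowered.

We consider affine maps in dimension $n\ge2$ that contract both the Euclidean norm and a convex domain, with uniform initial states. The unknown output partition is generated by convex neighbourhoods of the equilibrium, as is any grid with the equilibrium inside a cell. Let $T$ be the transient length implied by the contraction rate, and let outputs be observed at times $0,\dots,k\le T$. With no determinant bound and the other parameters fixed, certifying a sufficiently small infinite-horizon risk $\gamma$ with confidence $1-\beta\ge3/4$ takes
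$$\Theta\big(\gamma^{-p}\ln(1/\beta)\big)\ \text{ trajectories},\qquad p=n-(n-1)\,k/T .$$
The existing abstraction attains this rate, and no method improves on it. Our bounds are also explicit in $T$ and in any available determinant bound.

## 1 Introduction

Finite abstractions of an unknown dynamical system can be constructed directly from sampled outputs. Coppola, Peruffo and Mazo [1] collect the $\ell$-long subsequences of $N$ independent trajectories and connect them by the domino rule. Scenario theory then gives a probably approximately correct (PAC) guarantee over the sampled horizon.

Longer horizons are harder, because the dynamics may concentrate trajectories on a region that is rarely visited early on. For a stable affine system with $|\det A^{-1}|\le\rho$, the solution in [1] multiplies the finite-horizon risk by at least $\rho^{T+1-k}$. Here $T$ bounds the transient and $k$ is the last time at which a sampled subsequence starts. This factor is exponential in $T-k$, and a single fast mode can make it arbitrarily large. We ask how much of it is unavoidable.

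**Contributions.** Our setting is that of [1, Proposition 5] with two further requirements. The domain is convex and is contracted by the dynamics. The partition is generated by convex sets that contain a ball around the equilibrium.

We first replace the linear relation between finite- and infinite-horizon risks with a power law of exponent $p=n-(n-1)k/T$ (Proposition 1). It needs no determinant bound and holds for every $\ell$. In fixed dimension, its constant is polynomial in $T$.

We then construct systems showing that this exponent is optimal, for every safety verification method (Propositions 2 and 3). More precisely, for small $\gamma$ the optimal number of trajectories is
$$\frac{T}{k+1}\cdot\frac{\ln(1/\beta)}{\gamma}\cdot\min\Big\{\rho^{T},\,(T/\gamma)^{n-1}\Big\}^{1-k/T}.$$
This holds up to constant factors when the dimension, the partition parameters and the contraction rate are fixed. When the rate varies, it holds up to factors polylogarithmic in $T/\gamma$, provided the rounding parameter $\theta$ in (5) stays bounded away from zero.

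Finally, for the abstraction of [1] with $\ell=2$, we prove a lower bound of the same form on a known uniform grid (Proposition 4).

**Related Work.** PAC abstractions are studied in [1, 4] and surveyed in [5]. The linear case of [1] is treated further in [2]. The extension to control systems [3] goes beyond the sampled horizon by assuming Lipschitz invertibility, which plays the role of the determinant bound. These works give sufficient conditions. We know of no earlier lower bound on the trade-off between $N$ and $k$.

The closest lower bounds are those of Liu, Tabbara, Sibai and Mallada [6, 7]. They concern the Hausdorff estimation of a reachable set at the time at which it is sampled, so no extrapolation in time is involved.

Power laws between the errors under two distributions are known in learning theory through *transfer exponents* [8]. Comparing two distributions by the masses of small balls is an idea used in [9]. Our final testing step is the classical rare-event argument of PAC learning [10]. What identifies the exponent here is a convexity property of the powers of a contraction (Lemma 2).

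## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $|E|$ for the volume of a set $E$. The closed unit ball of $\mathbb R^n$ is $\mathbb B$, its volume is $\omega_n$, and $B(x,\delta)$ is an open ball. The uniform distribution on $\mathcal D$ is $\mathcal U_{\mathcal D}$.

### 2.2 Data-driven Abstractions Background

Consider a system
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad x_0\sim\mathcal U_{\mathcal D},\tag{1}$$
with $f(\mathcal D)\subseteq\mathcal D$ and a finite output set. The *behaviour* of $x_0$ is $y_0y_1\dots$. The *class* $[\mathtt y]$ of an $\ell$-sequence $\mathtt y$ is the set of states whose behaviour begins with $\mathtt y$. Let $\nu_t$ be the law of $x_t$, and define
$$\mu^k(S)=\mathbb P[x_t\in S\text{ for some }t\le k],\qquad \mu^\infty(S)=\mathbb P[x_t\in S\text{ for some }t].\tag{2}$$

Draw $N$ independent output trajectories of length $H=k+\ell$. The states of the abstraction $\mathcal S^N_\ell$ of [1] are the observed $\ell$-sequences, and all of them are initial. There is a transition whenever the last $\ell-1$ symbols of one state are the first $\ell-1$ symbols of another. If a state has no successor, *domino completion* adds all its possible successors, and this step is repeated as needed.

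Let $\tilde S$ be the union of the classes of the unobserved sequences. A trajectory that avoids $\tilde S$ has its behaviour in the abstraction, so
$$\mathbb P[\text{the behaviour of }x_0\text{ is not a behaviour of }\mathcal S^N_\ell]\le\mu^\infty(\tilde S).\tag{3}$$
Scenario theory computes from the data a number $\bar\epsilon$ such that $\mu^k(\tilde S)\le\bar\epsilon$ with confidence $1-\beta$ [1, proof of Proposition 3]. The two statements are joined by [1, Assumption 1], which requires
$$\mu^k(S)\ge\varphi(k)\,\mu^\infty(S)\quad\text{for every union of classes }S.\tag{4}$$

> **Problem Statement.** For contracting affine systems, find the best relation between $\mu^k$ and $\mu^\infty$, and the number of trajectories of a given length that any method needs for an infinite-horizon guarantee.

## 3 Sampling and Verification

### 3.1 Modeling Framework

After a translation and a rescaling, the equilibrium is the origin, $f(x)=Ax$, and $\mathcal D\subseteq\mathbb B$. Fix integers $n,m\ge2$ and numbers
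$$0<r\le\tfrac12,\qquad r<\alpha<1,\qquad \alpha^{-n}\le\rho\le\infty .$$

**Assumption 1.** The domain is compact and convex, with $r\mathbb B\subseteq\mathcal D\subseteq\mathbb B$. Moreover $\|A\|\le\alpha$, $A\mathcal D\subseteq\alpha\mathcal D$ and $|\det A|\ge1/\rho$.

**Assumption 2.** There are convex Borel sets $C_1,\dots,C_m$, each containing $r\mathbb B$, such that $h(x)$ depends only on which of them contain $x$.

We denote by $\mathcal C$ the family of systems that satisfy both assumptions. The larger family $\mathcal C_0$ replaces Assumption 2 with the requirement that $h$ be Borel and constant on $r\mathbb B$.

The value $\rho=\infty$ means that no determinant bound is known, and it allows singular matrices. The inclusion $A\mathcal D\subseteq\alpha\mathcal D$ is automatic for a centred ball. For a centred cube it reads $\|A\|_\infty\le\alpha$.

*Remark 1.* Assumption 2 holds for every partition by $m$ hyperplanes at distance at least $r$ from the equilibrium, with boundary points assigned to the side of the equilibrium. For a rectangular grid, this says that the equilibrium's cell contains $r\mathbb B$, which is the hypothesis made in [1]. For other partitions, $r$ may have to be smaller than the radius used there.

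The transient is described by
$$\tau=\log_\alpha r,\qquad T=\lceil\tau\rceil-1\ge1,\qquad\theta=\tau-T\in(0,1].\tag{5}$$
Thus $\alpha^{T+1}\le r<\alpha^T$, and $x_t\in r\mathbb B$ for all $t>T$. In this notation, the function given in [1, Proposition 5] satisfies $1/\varphi(k)\ge\rho^{T+1-k}$ for $k\le T$.

For $0\le k\le T$ and $0<\gamma\le1$, put
$$Q=\min\{\rho^T,(T/\gamma)^{n-1}\},\qquad \Lambda=\min\{T,\,1+\ln Q\},\qquad \Psi=\frac{T\,Q^{1-k/T}}{(k+1)\gamma}.\tag{6}$$
With $p=n-(n-1)k/T$, we have $\Psi\le(T/\gamma)^p/(k+1)$, with equality when $\rho=\infty$.

### 3.2 Verifiers

An abstraction that contains every behaviour is always correct, so a lower bound must require the result to be useful. We use a weak requirement. Let one output symbol $y^u$ be unsafe, and call $\mu^\infty([y^u])$ the *risk* of the system.

**Definition 1 (Verifier).** A verifier is a possibly randomised procedure that reads $N$ independent trajectories $y_0\dots y_k$ and accepts or rejects. It is $(\gamma,\beta)$-*valid* if, for every system in $\mathcal C$:

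1. if the risk exceeds $\gamma$, it accepts with probability at most $\beta$;
2. if $h$ never takes the value $y^u$, it accepts with probability at least $1/2$.

The least $N$ for which a valid verifier exists is denoted $N^*$.

Any abstraction method defines a verifier, which accepts when no abstract behaviour contains $y^u$. Infinite-horizon behavioural inclusion with probability $1-\gamma$ and confidence $1-\beta$ implies condition 1. Condition 2 only asks the method to prove safety when there are no unsafe states at all.

*Example 1.* An informal computation explains the exponent. Let $A=\mathrm{diag}(\alpha,\gamma^{1/T},\dots,\gamma^{1/T})$, and place an unsafe cell of diameter about $\gamma$ on the first axis, slightly outside $r\mathbb B$. At time $k$ the state is spread over a tube of width $\gamma^{k/T}$ around that axis. It hits the cell with probability about $\gamma\cdot(\gamma/\gamma^{k/T})^{n-1}=\gamma^p$. At time $T$ this probability has grown to about $\gamma$.

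## 4 Infinite Behaviours

### 4.1 Guarantees without a Determinant Bound

Our first result shows that no system in $\mathcal C$ is substantially worse than Example 1.

**Proposition 1 (Horizon extension).** *Consider a system in $\mathcal C$, any $\ell\ge1$, $0\le k\le T$ and $0<\gamma\le1$. Every union $S$ of classes of $\ell$-sequences satisfies*
$$\mu^\infty(S)\ge\gamma\quad\Longrightarrow\quad\mu^k(S)\ge\frac{c_1}{\Lambda^{n+1}\Psi},\qquad c_1=\Big(\frac{r^2}{600\,nm}\Big)^n.\tag{7}$$

*Proof.* See Appendix A.2. □

The proof has three ingredients. First, a trajectory rarely passes close to a cell boundary, however degenerate $A$ is. Hence only scales above $\delta\approx\gamma/T$ matter. Second, at scale $\delta$ the ratio between $\nu_t$ and $\nu_k$ is governed by the numbers of $\delta$-balls that the two measures occupy. Third, a determinant that represents this number is log-convex in time. The concentration of the state therefore cannot be postponed: on a logarithmic scale, at least a fraction $k/t$ of it has occurred by time $k$.

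**Corollary 1 (PAC guarantees).** *Build $\mathcal S^N_\ell$ for a system in $\mathcal C$ from trajectories of length $k+\ell$, with $k\le T$. With confidence $1-\beta$, the probability in (3) is at most*
$$T\,\big(T^{n+1}\bar\epsilon/c_1\big)^{1/p}.\tag{8}$$
*If there are $W$ nonempty classes, that probability is at most $\gamma$ with confidence $1-\beta$ whenever*
$$N\ge c_1^{-1}\Lambda^{n+1}\Psi\,\big(W\ln2+\ln(1/\beta)\big).$$

*Proof.* For (8), apply (7) with $\gamma=\mu^\infty(\tilde S)$, if this is positive, and use $\Lambda\le T$ and $\Psi\le(T/\gamma)^p$.

For the second claim, there are at most $2^W$ unions $S$ with $\mu^\infty(S)\ge\gamma$. Each can equal $\tilde S$ only if all samples avoid it up to time $k$. By (7), this has probability at most $\exp(-Nc_1/(\Lambda^{n+1}\Psi))$. A union bound concludes the proof. □

*Remark 2.* If $A\mathcal D\subseteq\alpha\mathcal D$ is weakened to $A\mathcal D\subseteq\mathcal D$, we still obtain
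$$\mu^k(S)\ge c_1(k+1)\big(\mu^\infty(S)/T\big)^n.\tag{9}$$
This is shown at the end of Appendix A.2.

### 4.2 Systems that Hide their Risk

In the rest of this section, $c_2=r^2/(24^{n+1}n)$, and $c_3>0$ depends only on $n$ and $r$.

**Proposition 2 (Hard systems).** *Suppose that $0<\gamma\le c_2(\theta/\Lambda)^{n+1}$. There is a system in $\mathcal C$ with $\mathcal D=\mathbb B$, a diagonal invertible matrix $A$ and two outputs, such that $S=[y^u]$ satisfies, for all $0\le k\le T$,*
$$\mu^\infty(S)>\gamma,\qquad\mu^k(S)\le\min\Big\{\frac12,\ \frac{(\Lambda/\theta)^{n^2+n}}{c_3\Psi}\Big\}.\tag{10}$$
*If $\rho<\infty$, the same statement holds in $\mathcal C_0$ with $Q$ replaced by $\rho^T$ in the definitions of $\Lambda$ and $\Psi$.*

*Proof.* See Appendix A.3. □

The set $[y^u]$ is a union of classes of $\ell$-sequences for every $\ell$. Hence the exponent in Proposition 1 is optimal for every $\ell$.

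Proposition 2 also limits the approach based on (4). For fixed $n,r,\alpha$, any $\varphi$ valid on $\mathcal C$ has $1/\varphi(k)=\Omega(\rho^{T-k})$, as is seen by taking $\gamma$ small enough that $Q=\rho^T$. The exponent of $\rho$ in [1] can thus be lowered by at most one. When $\rho=\infty$ and $k<T$, no positive $\varphi(k)$ exists.

The statement about $\mathcal C_0$ shows that Assumption 2 cannot be dropped. Without it, for $k<T$, the probability $\mu^k(S)$ can tend to zero as $\rho\to\infty$ while $\mu^\infty(S)$ stays above a constant.

### 4.3 The Optimal Number of Trajectories

**Proposition 3 (Minimax sample complexity).** *Let $0\le k\le T$, $0<\beta\le1/4$ and $0<\gamma\le c_2(\theta/\Lambda)^{n+1}$. Then*
$$\frac{c_3}{4}\Big(\frac\theta\Lambda\Big)^{n^2+n}\Psi\ln\frac1\beta\ \le\ N^*\ \le\ \Big\lceil\frac{\Lambda^{n+1}}{c_1}\,\Psi\ln\frac1\beta\Big\rceil .\tag{11}$$
*The upper bound is attained by the abstraction $\mathcal S^N_1$.*

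*Proof.* For the upper bound, accept exactly when $y^u$ is not a state of $\mathcal S^N_1$. Condition 2 holds. If the risk exceeds $\gamma$, Proposition 1 bounds the acceptance probability by $\exp(-Nc_1/(\Lambda^{n+1}\Psi))\le\beta$.

For the lower bound, take the system of Proposition 2. Let $y^*$ be its other output and put $\epsilon=\mu^k(S)$. The system with the same $A$ and with $h\equiv y^*$ also lies in $\mathcal C$. By condition 2, a valid verifier accepts the dataset consisting only of $y^*$ with probability at least $1/2$.

The hard system produces that dataset with probability $(1-\epsilon)^N\ge e^{-2\epsilon N}$, since $\epsilon\le1/2$. Condition 1 gives $e^{-2\epsilon N}/2\le\beta$. Therefore
$$N\ge\frac{\ln(1/(2\beta))}{2\epsilon}\ge\frac{\ln(1/\beta)}{4\epsilon},$$
and (10) completes the proof. □

Since $1\le\Lambda\le T$, the two sides of (11) match when the contraction rate is fixed.

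**Corollary 2.** *Fix $n,m,r,\alpha$. For all sufficiently small $\gamma$, uniformly in $\rho$, $k\le T$ and $\beta\le1/4$,*
$$N^*=\Theta\Big(\frac{\ln(1/\beta)}{\gamma}\,\min\{\rho^T,\gamma^{-(n-1)}\}^{1-k/T}\Big).$$
*In particular, $N^*=\Theta(\gamma^{-p}\ln(1/\beta))$ when $\rho=\infty$.*

A determinant bound therefore helps by more than a constant factor only when $\rho^T\ll\gamma^{-(n-1)}$. Without one, each additional observed step lowers the exponent of $1/\gamma$ by exactly $(n-1)/T$. For instance, at fixed confidence, $O(\gamma^{-2})$ trajectories suffice if and only if $k\ge T(n-2)/(n-1)$.

*Remark 3.* The two systems in the lower bound share $A$, so revealing the dynamics to the verifier does not help. A similar bound holds if $h$ is revealed instead. Let $\rho=\infty$, fix $n,m,r,\alpha$, and replace $A$ by $0$ in the hard system. The risk drops to $\nu_0(S)=O(\gamma^n)$. Both systems produce the all-$y^*$ dataset with probability at least $1-N\epsilon$. Distinguishing them with constant advantage thus needs $\Omega(\gamma^{-p})$ trajectories.

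## 5 Case Studies

### 5.1 Stiff Planar System

Let $A=\mathrm{diag}(\alpha,1/2)$ act on a centred square, with a fixed grid that has the origin inside a cell. Take $k=0$ and let $\alpha\to1$, so that $T\to\infty$. Since $\rho>2$, the bound of [1] certifies risk $\gamma$ only if $\bar\epsilon\le2^{-(T+1)}\gamma$. By (9), the condition $\bar\epsilon\le c_1(\gamma/T)^2$ suffices for the same abstraction.

### 5.2 Uniform Grid

The system of Proposition 2 has a very small output cell. A uniform grid has no such cell, but the classes of its 2-sequences can be equally small.

**Proposition 4 (Known grid).** *Fix $n\ge2$, $s\ge1$ and $0\le k\le s$. Partition $[-1,1]^n$ into $q^n$ equal cubes with distinct outputs, where $q=3^{s+2}$. There is $c>0$ such that, for every sufficiently small $\gamma$, some invertible $A$ with $\|A\|=\|A\|_\infty\le1/3$ has the following property. If*
$$q^n\ln(4q^n)\le N\le c\,\gamma^{-(n-(n-1)k/s)},$$
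*then, with probability at least $1/2$, the abstraction $\mathcal S^N_2$ built from trajectories of length $k+2$ misses a set of behaviours of probability greater than $\gamma$, even after domino completion.*

*Proof.* See Appendix A.4. □

After rescaling, this system lies in $\mathcal C$ with $\alpha=1/3$, $r=1/(q\sqrt n)$, $m=n(q-1)$, $\rho=\infty$ and $T=s+1+\lceil\log_3\sqrt n\rceil$. Its exponent differs from $p$ by at most $(n-1)(T-s)/T$, which vanishes as $s\to\infty$. For one-step transitions, that is $k=0$, both exponents equal $n$.

## 6 Conclusions and Future Work

Under Assumptions 1 and 2, the abstraction of [1] has infinite-horizon guarantees with no determinant bound, at a cost polynomial in the transient length in fixed dimension. The optimal exponent of $1/\gamma$ falls linearly from $n$ to $1$ as the sampled horizon covers the transient.

Our constants are not optimised, and we claim no numerical improvement on the benchmarks of [1]. When $T$ grows, a gap of powers of $\Lambda/\theta$ remains in (11). Proposition 4 concerns one construction only, and it is open whether a method that identifies $A$ can do better on a known uniform grid.

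## A Proofs

We use two consequences of (5) and (6). First,
$$\ln(1/\alpha)\ge\frac{\ln2}{T+1}\ge\frac1{3T}.\tag{12}$$
Second,
$$Q^{i/T}\le e\quad\text{for every integer }0\le i<T/\Lambda.\tag{13}$$
Indeed, either $\Lambda=T$ and $i=0$, or $i/T<1/(1+\ln Q)$.

### A.1 Auxiliary Lemmas

Let $\partial_\delta C$ be the set of points $x$ for which $B(x,\delta)$ meets both $C$ and its complement.

**Lemma 1.** *Let $C\supseteq r\mathbb B$ be convex and Borel, and let $0<\delta<r$. Under Assumption 1, $\nu_t(\partial_\delta C)\le2n\delta/r$ for every $t$.*

*Proof.* Put $u=\delta/r$, so that $\delta\mathbb B\subseteq uC$. By convexity, $C+\delta\mathbb B\subseteq(1+u)C$ and $(1-u)C+\delta\mathbb B\subseteq C$. Hence
$$\partial_\delta C\subseteq(1+u)C\setminus(1-u)C.$$
Let $E=\{x\in\mathcal D:A^tx\in(1+u)C\}$ and $\lambda=(1-u)/(1+u)$. Then $\lambda E\subseteq E$, and $A^t$ maps $\lambda E$ into $(1-u)C$. Therefore
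$$\nu_t(\partial_\delta C)\le\frac{|E\setminus\lambda E|}{|\mathcal D|}\le1-\lambda^n\le2nu.\qquad\square$$

For $0<\delta\le1$, define the ellipsoid $G_t$ and the number $V_t$ by
$$G_t=\{v:\|v\|^2+\delta^{-2}\|A^tv\|^2\le1\},\qquad V_t=\det\big(I+\delta^{-2}A^t(A^t)^\top\big)^{1/2}.$$
Then $|G_t|=\omega_n/V_t$.

**Lemma 2.** *If $\|A\|\le1$, the sequence $\ln V_t$ is convex. In particular, for $0\le j<t$,*
$$V_t/V_j\ge(V_t/V_0)^{1-j/t}.$$

*Proof.* Write $g(M)=\ln\det(I+MM^\top)$. We show that, for square matrices with $\|P\|,\|R\|\le1$,
$$g(PM)+g(MR)\le g(M)+g(PMR).\tag{14}$$
This is an analogue of the Frobenius rank inequality. It follows from the well-known diminishing-returns property of $\ln\det$, whose proof we include.

Put $X=MM^\top$ and $Y=MRR^\top M^\top$, so that $X\succeq Y\succeq0$. For $Z\succ0$,
$$\ln\det(Z+X)-\ln\det(Z+Y)=\int_0^1\operatorname{tr}\big[(Z+Y+u(X-Y))^{-1}(X-Y)\big]\,du .$$
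Inversion reverses the semidefinite order, so this quantity is non-increasing in $Z$. At $Z=I$ it equals $g(M)-g(MR)$. For invertible $P$, at $Z=(P^\top P)^{-1}\succeq I$ it equals $g(PM)-g(PMR)$. This proves (14) for invertible $P$, and the general case follows by continuity.

Taking $P=R=A$ and $M=A^t/\delta$ gives $V_{t+1}^2\le V_tV_{t+2}$. Convexity yields $V_j\le V_0^{1-j/t}V_t^{j/t}$, which is the last claim. □

**Lemma 3.** *Let Assumption 1 hold and let $0\le j<t$. Put $\kappa=1/2$ if $j=0$, and $\kappa=1-\alpha^{t-j}$ otherwise. For every Borel set $E$, with open $\delta$-neighbourhood $E^\delta$,*
$$\nu_j(E^\delta)\ge\Big(\frac{\kappa r}{3}\Big)^n\frac{V_t}{V_j}\,\nu_t(E).$$
*For $j=0$, the condition $A\mathcal D\subseteq\alpha\mathcal D$ may be weakened to $A\mathcal D\subseteq\mathcal D$.*

*Proof.* If $A^t$ maps two points of $\mathcal D$ into the same ball $B(z,\delta)$, their difference lies in $\sqrt8\,G_t\subseteq3G_t$. Hence
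$$\nu_t(B(z,\delta))\le\frac{3^n\omega_n}{V_t|\mathcal D|}\quad\text{for every }z.\tag{15}$$
We claim that
$$\nu_j(B(x,\delta))\ge\frac{(\kappa r)^n\omega_n}{V_j|\mathcal D|}\quad\text{for every }x\in A^t\mathcal D.\tag{16}$$

For $j>0$, write $x=A^jv$ with $v\in A^{t-j}\mathcal D\subseteq(1-\kappa)\mathcal D$. The set $v+\kappa rG_j$ lies in $(1-\kappa)\mathcal D+\kappa\mathcal D=\mathcal D$, and $A^j$ maps it into $B(x,\delta)$. Its volume gives (16).

For $j=0$, the set $x+(\delta/2)(\mathcal D-x)$ lies in $\mathcal D\cap B(x,\delta)$ up to a null set. Thus $\nu_0(B(x,\delta))\ge(\delta/2)^n$. This implies (16), because $V_0\ge\delta^{-n}$ and $|\mathcal D|\ge r^n\omega_n$.

Now consider the $\nu_t\otimes\nu_j$-measure of $\{(x,z):x\in E,\ \|x-z\|<\delta\}$. By Fubini's theorem, it is at least $\nu_t(E)$ times the right side of (16). It is also at most $\nu_j(E^\delta)$ times the right side of (15). □

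### A.2 Proof of Proposition 1

*Easy cases.* Since $\Psi\ge1/(2\gamma)$, the claimed lower bound is at most $2c_1\gamma\le\min\{r^n,\gamma/2\}$. All points of $r\mathbb B$ have the same behaviour. So if $S$ meets $r\mathbb B$, it contains $r\mathbb B$, and $\mu^k(S)\ge r^n$.

We may therefore assume that $S\cap r\mathbb B=\emptyset$ and $\mu^k(S)<\gamma/2$. No visit to $S$ occurs after time $T$. Hence $k<T$, and $S$ is visited during $\{k+1,\dots,T\}$ with probability at least $\gamma/2$.

*Robust trajectories.* Set
$$\delta=\frac{\gamma r}{32\,nmT}.$$
Call $x_0$ *robust* if $h$ is constant on $B(x_t,\delta)\cap\mathcal D$ for every $t\ge0$. For $t\ge2T+2$ this condition always holds, since $\|x_t\|\le r^2\le r/2$ and $\delta\le r/2$. At most $4T$ times remain. By Assumption 2 and Lemma 1,
$$\mathbb P[x_0\text{ is not robust}]\le4T\cdot m\cdot\frac{2n\delta}{r}=\frac\gamma4 .$$
If $x_0$ is robust and $z\in B(x_t,\delta)\cap\mathcal D$, then $A^iz\in B(x_{t+i},\delta)\cap\mathcal D$ for all $i$. Thus $z$ and $x_t$ have the same infinite behaviour.

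*Choice of a time block.* Put
$$b=\min\{k,\lceil T/\Lambda\rceil-1\},\qquad j=k-b.$$
Then $b<T/\Lambda$ and $b+1\ge(k+1)/\Lambda$. Split $\{k+1,\dots,T\}$ into $\lceil(T-k)/(b+1)\rceil\le T/(b+1)$ blocks of at most $b+1$ consecutive times. For some block, with first element $t\le T$,
$$\mathbb P[x_0\text{ is robust and }S\text{ is visited during the block}]\ge\frac{\gamma(b+1)}{4T}.$$
Define
$$S'=\{z\in\mathcal D:A^iz\in S\text{ for some }0\le i\le b\},\qquad E=\{x\in\mathcal D:B(x,\delta)\cap\mathcal D\subseteq S'\}.$$
The set $E$ is closed. Membership in $S'$ depends only on the behaviour, so $x_t\in E$ on the event above. Also $E^\delta\cap\mathcal D\subseteq S'$, and $x_j\in S'$ implies a visit to $S$ by time $k$. Lemma 3 gives
$$\mu^k(S)\ge\nu_j(E^\delta)\ge\Big(\frac{\kappa r}3\Big)^n\frac{V_t}{V_j}\cdot\frac{\gamma(b+1)}{4T}.\tag{17}$$

*The factor $\kappa$.* If $j>0$, then $t-j\ge b+1=\lceil T/\Lambda\rceil$. By (12),
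$$\kappa\ge1-e^{-1/(3\Lambda)}\ge\frac1{4\Lambda}.$$
The bound $\kappa\ge1/(4\Lambda)$ also holds if $j=0$.

*The ratio $V_t/V_j$.* Let $1\ge\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^t$. Some trajectory is outside $r\mathbb B$ at a time not earlier than $t$, so $\sigma_1>r$. In the product
$$\frac{V_t}{V_0}=\prod_{i=1}^n\Big(\frac{\delta^2+\sigma_i^2}{\delta^2+1}\Big)^{1/2},$$
the $i$-th factor is at least $\max\{\sigma_i,\delta/\sqrt2\}$. Consequently
$$\frac{V_t}{V_0}\ge\max\Big\{\rho^{-T},\ r\big(\delta/\sqrt2\big)^{n-1}\Big\}\ge\frac{c_0}{Q},\qquad c_0=r\Big(\frac{r}{46\,nm}\Big)^{n-1}.\tag{18}$$
Lemma 2, together with $c_0\le1\le Q$, $t\le T$ and (13), gives
$$\frac{V_t}{V_j}\ge\Big(\frac{c_0}Q\Big)^{1-j/t}\ge c_0\,Q^{-(1-j/T)}\ge\frac{c_0}{e}\,Q^{-(1-k/T)}.$$

Substituting these estimates in (17), we obtain
$$\mu^k(S)\ge\Big(\frac r{12}\Big)^n\frac{c_0}{4e}\cdot\frac1{\Lambda^{n+1}\Psi}\ge\frac{c_1}{\Lambda^{n+1}\Psi}.\qquad\square$$

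For Remark 2, take $b=k$ instead, so that $j=0$ and $\kappa=1/2$. Then (17) and (18) need only $A\mathcal D\subseteq\mathcal D$, and they give
$$\mu^k(S)\ge\frac{c_1(k+1)\gamma}{TQ}\ge c_1(k+1)(\gamma/T)^n.$$
This bound is at most $2c_1\gamma$, so it also holds in the easy cases.

### A.3 Proof of Proposition 2

We treat both families together, with $Q$ as in (6) for $\mathcal C$ and $Q=\rho^T$ for $\mathcal C_0$. Inequality (13) holds in both cases. Put
$$w=Q^{-1/(n-1)},\qquad\zeta=\frac{\theta}{24\Lambda},\qquad\Delta=\frac{\gamma}{r\zeta^nT},\qquad\lambda=\frac{\zeta\gamma}{Tw},\qquad\xi_0=(1+\zeta)r.$$
The hypothesis on $\gamma$ and these definitions give
$$\Delta\le\frac{r\zeta}{nT},\qquad\frac\Delta\lambda=\frac{w}{r\zeta^{n+1}}.\tag{19}$$

*Dynamics.* Let $\mathcal D=\mathbb B$ and
$$A=\mathrm{diag}(\alpha,\eta,\dots,\eta),\qquad\eta=\min\{\alpha,\ w^{1/T}\alpha^{-1/(n-1)}\}.$$
Then $\|A\|=\alpha$ and $\det A=\min\{\alpha^n,Q^{-1/T}\}\ge1/\rho$, so Assumption 1 holds. Since $\alpha w^{1/T}\le\eta\le w^{1/T}/\alpha$ and $\alpha^T>r$,
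$$r\,w^{t/T}\le\eta^t\le w^{t/T}/r\qquad(0\le t\le T).\tag{20}$$

*Outputs.* Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$, and let
$$C_1=\{\xi\le\xi_0\},\qquad C_2=\{\xi+\lambda\|z\|_\infty\le\xi_0+\Delta\},\qquad S=\mathbb B\cap(C_2\setminus C_1).$$
The output is $y^u$ on $S$ and $y^*$ elsewhere. Since $r\mathbb B\subseteq C_1$, the system belongs to $\mathcal C_0$. If $Q$ is given by (6), then $w\ge\gamma/T$, so $\lambda\le\zeta$ and $r\mathbb B\subseteq C_2$. In that case the system belongs to $\mathcal C$.

*Late visits.* Let $u=\lceil T/(2\Lambda)\rceil$, and consider the $u$ times
$$T-2u+2\le t\le T-u+1.$$
Each satisfies $0\le T-t\le2u-2<T/\Lambda$. By (13), (19) and (20),
$$\eta^t\le ew/r\le\Delta/(2\lambda).$$
Hence $x_t\in S$ whenever the first coordinate of $x_0$ lies in
$$J_t=\big(\xi_0\alpha^{-t},\ (\xi_0+\Delta/2)\alpha^{-t}\big].$$
These intervals have length at least $\Delta/2$. They are disjoint, because (19) and (12) give $1+\Delta/(2\xi_0)\le1+1/(3T)\le1/\alpha$.

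We also have $\tau-t\ge\theta+u-1\ge\theta u\ge\theta T/(2\Lambda)$. By (12), $\alpha^t=r\alpha^{-(\tau-t)}\ge re^{4\zeta}$. The right endpoint of $J_t$ is therefore at most
$$(1+2\zeta)e^{-4\zeta}\le e^{-2\zeta}\le1-\zeta.$$
On $[0,1-\zeta]$, the first coordinate of $x_0$ has density
$$\frac{\omega_{n-1}}{\omega_n}(1-\xi^2)^{(n-1)/2}\ge\frac{\zeta^{n-1}}2,$$
where we used $\omega_n\le2\omega_{n-1}$. It follows that
$$\mu^\infty(S)\ge u\cdot\frac\Delta2\cdot\frac{\zeta^{n-1}}2\ge\frac{\gamma}{8\Lambda r\zeta}=\frac{3\gamma}{\theta r}>\gamma .$$

*Early visits.* The set $S$ lies in a box with one side $\Delta$ and $n-1$ sides $2\Delta/\lambda$. By (19),
$$|S|\le\frac{2^{n-1}}{r^n\zeta^{n^2+n-1}}\cdot\frac{\gamma}{TQ}.$$
For $j\le k$, (20) gives $\det A^j\ge r^nQ^{-k/T}$. Summing $\nu_j(S)\le|S|/(\omega_n\det A^j)$ over $j=0,\dots,k$ yields
$$\mu^k(S)\le\frac{2^{n-1}}{\omega_nr^{2n}\zeta^{n^2+n}}\cdot\frac1\Psi .$$
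This is the second bound in (10), with $c_3=\omega_nr^{2n}2^{1-n}24^{-(n^2+n)}$.

Finally, $S\subseteq\partial_{2\Delta}C_1$. Lemma 1 and (19) give
$$\mu^k(S)\le(T+1)\frac{4n\Delta}{r}\le8\zeta<\frac12.\qquad\square$$

### A.4 Proof of Proposition 4

In this proof, constants may depend on $n$ and $s$. Let $d=1/q$. The grid hyperplanes lie at the odd multiples of $d$. Let $y'$ and $y^*$ be the outputs of the cells $(3d,5d]^n$ and $[-d,d]^n$, and let $S=[y'y^*]$.

Write $\bar x$ for the mean of the coordinates of $x$, and $\mathbf 1$ for the all-ones vector. For small $\delta>0$, set
$$a=\frac{1-\delta}3,\qquad\eta=\Big(\frac{d\delta}8\Big)^{1/s},\qquad Ax=a\bar x\mathbf 1+\eta(x-\bar x\mathbf 1).$$
When $\delta$ is small, $0<\eta\le a$. The matrix $A$ is then symmetric and entrywise nonnegative, with row sums $a$ and eigenvalues $a,\eta,\dots,\eta$. Thus $\|A\|=\|A\|_\infty=a$.

*Early visits.* If $x\in S$, then every coordinate of $x$ exceeds $3d$, and $a\bar x\le d$. For $\delta\le1/2$ this gives $\bar x\le3d+6d\delta$, so $S\subseteq[3d,3d+6nd\delta]^n$. Therefore
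$$\mu^k(S)\le\sum_{j=0}^k\frac{(3nd\delta)^n}{(a\eta^{n-1})^j}=O\big(\delta^{\,n-(n-1)k/s}\big).\tag{21}$$

*Late visits.* For $t\ge s$, each coordinate of $x_t$ differs from $a^t\bar x_0$ by at most $2\eta^s=d\delta/4$. Suppose that
$$a^s\bar x_0\in[\,3d+d\delta,\ 3d+2d\delta\,].\tag{22}$$
Then $x_s\in(3d,5d]^n$. The coordinates of $x_{s+1}$ are positive and at most
$$(1-\delta)(d+2d\delta/3)+d\delta/4<d.$$
Hence $x_s\in S$.

Since $a^{-s}d=(1-\delta)^{-s}/9$, condition (22) places $\bar x_0$ in an interval of length at least $\delta/9$. For small $\delta$ this interval lies in $[1/3,1/2]$, where the density of $\bar x_0$ is bounded below by a positive constant. So $\mu^\infty(S)\ge c'\delta$ for some $c'>0$. Choose $\delta=2\gamma/c'$, which gives $\mu^\infty(S)>\gamma$.

*The abstraction.* By (21), we can choose $c$ so that the upper bound on $N$ implies $N\mu^k(S)\le1/4$. Then $y'y^*$ is observed with probability at most $1/4$. The probability that some cell contains no sampled initial state is at most $q^ne^{-N/q^n}\le1/4$.

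Outside these two events, every symbol begins an observed 2-sequence. No state is blocking, so domino completion adds nothing, and $y'y^*$ is not a state. Every trajectory that visits $S$ then has a behaviour outside $\mathcal S^N_2$. □
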